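# A Sharp Penalty Threshold for Estimation Under Discontinuous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how tightly equality constraints can be imposed when they are averages of $N$ step functions of the parameter, as with quantile moments and frequency simulators. There are $K$ parameters and $J<K$ correctly specified constraints. Of these, $J_1$ have non-lattice jumps and the rest are lattice valued. We assume a locally quadratic objective, Cramér conditions on the jumps, and $N$ between the sample size $n$ and a power of $n$. For $\ell_p$ penalties with $1\le p<\infty$ and penalty parameter $\lambda_n\to\infty$, the quasi-posterior has the usual constrained normal limit if and only if $\lambda_n=o\big((N/\sqrt n)^{1+(K-J)/J_1}\big)$. No upper bound is needed when $J_1=0$. Above the threshold we find the exact, slower rate of convergence, up to a second threshold at which consistency fails. Between the two, the quasi-posterior collapses, and equal-tailed credible intervals for functions not pinned down by the constraints have coverage tending to zero. A corresponding threshold governs the tolerance of the constrained extremum estimator.

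**Keywords:** penalized estimation, Laplace-type estimators, simulated constraints, quantile moments

**JEL Codes:** C11, C13, C15

## 1 Introduction

Penalization is a convenient way to impose nonlinear constraints in MCMC estimation. Gallant, Hong, Leung and Li (2022, henceforth GHLL) multiply a quasi-posterior by a kernel $\kappa(\lambda_n\sqrt n\,g(\theta))$. They prove a Bernstein–von Mises theorem for known, smooth constraints $g$ when $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$. In their application, which has smooth constraints, they raise $\lambda_n$ until the estimates stabilize and arrive at $10^7$. They also consider estimated or simulated constraints $g_n$ that may be discontinuous. For these they relax $g_n=0$ to $\|g_n\|\le\epsilon_n=o_P(n^{-1/2})$, state an expansion for the resulting extremum estimator, and remark that quasi-posterior analogs can be developed.

This paper asks how large $\lambda_n$, or how small $\epsilon_n$, can be when $g_n$ is a step function. Linearization cannot settle the question. If $g_n$ is a sample quantile moment, the error in linearizing $\sqrt n\,g_n$ is of order $n^{-1/4}$, so a penalty of that inverse order already responds to the roughness of $g_n$. Once $\lambda_n\gg\sqrt n$, the kernel is narrower than a single jump.

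We find that the normal approximation survives both of these points and then fails at an explicit threshold. Suppose $g_n$ averages $N$ terms, and let $d=K-J\ge1$. Under the assumptions of section 2.1, the threshold is
$$
\lambda_n^*=(N/\sqrt n)^{1+d/J_1},\tag{1}
$$
where $J_1$ counts the non-lattice constraints. If all constraints are lattice valued, then $\lambda_n^*=\infty$. For $\ell_p$ penalties with $p<\infty$ and $\lambda_n\to\infty$, the normal approximation holds exactly when $\lambda_n/\lambda_n^*\to0$.

If $\lambda_n/\lambda_n^*\to\infty$, the penalty rewards parameter values at which the jumps happen to cancel with unusual accuracy. The quasi-posterior leaves the $n^{-1/2}$ neighborhood of the truth to find them. We determine how far it goes and show that, short of the point where it becomes inconsistent, it concentrates at one random location. The constrained extremum estimator loses the $\sqrt n$ rate in the same way, although its constraint set is nonempty.

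**Related Literature.** Laplace-type estimators are due to Chernozhukov and Hong (2003). Duan et al. (2020) study the limit of a relaxed posterior as a smooth constraint is tightened, and Rosen and Xu (2026) consider a penalty that grows with the sample size. Jun, Pinkse and Wan (2015) show that the scaling of a discontinuous objective determines the limit of a Laplace-type estimator in unconstrained cube-root problems.

Pakes and Pollard (1989) require discontinuous moments to be minimized only up to $o_P(n^{-1/2})$. Chen and Lee (2018) compute exact minimizers for IV quantile regression. The closest quantitative work is Franguridi, Gafarov and Wüthrich (2021). They show that just-identified quantile moments can be made nearly $O_P(1/n)$, and they obtain a Bahadur remainder of nearly $n^{-3/4}$. With fewer constraints than parameters, we show that non-lattice moments can be made polynomially smaller than $1/n$, and we determine the statistical cost of doing so. We know of no earlier threshold of this kind for constrained estimators.

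Two ideas in the proofs are borrowed. We use the second-moment method for occupation densities (Berman, 1969; Geman and Horowitz, 1980). Counting near-cancellations by first and second moments comes from random number partitioning (Karmarkar et al., 1986; Borgs, Chayes and Pittel, 2001; see also Bovier and Kurkova, 2006).

**Outline.** Section 2 gives the threshold for the quasi-posterior and the extremum estimator. Section 3 describes the quasi-posterior above the threshold. Section 4 treats identification through the constraints, and section 5 concludes. Proofs are in Appendix B.

## 2 Penalized Estimators with Discontinuous Constraints

Let $W_1,\dots,W_N$ be i.i.d. observations or simulation draws. For a function $\psi$ with values in $\mathbb R^J$, define
$$
T(\theta)=\sum_{i=1}^N\psi(W_i,\theta),\qquad g_n(\theta)=T(\theta)/N,\qquad g(\theta)=E\psi(W,\theta).
$$
The objective $\hat Q_n$ may depend on the $W_i$ in any way. The sequences $N$, $\lambda_n$ and $\epsilon_n$ are nonrandom.

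**Laplace-type estimators.** Fix $1\le p<\infty$ and let $\kappa_p(u)=\exp(-\|u\|_p^p)$. The quasi-posterior $\Pi_n$ has density proportional to
$$
\pi_0(\theta)\,e^{n\hat Q_n(\theta)}\,\kappa_p\big(\lambda_n\sqrt n\,g_n(\theta)\big)\,1(\theta\in\Theta).
$$

**Constrained estimator.** As in GHLL, $\bar\theta_S$ is any point satisfying
$$
\|g_n(\bar\theta_S)\|\le\epsilon_n,\qquad \hat Q_n(\bar\theta_S)\ge\sup_{\theta\in\Theta:\,\|g_n(\theta)\|\le\epsilon_n}\hat Q_n(\theta)-o_P(n^{-1}).
$$

**Example 1.** To enforce a subset of IV quantile moments, take $N=n$ and
$$
\psi(W,\theta)=\big(\tau-1(Y\le X'\theta)\big)Z,\qquad Z=(1,Z_c')'.
$$
The first coordinate of $T$ is lattice valued. The others are not if the instruments $Z_c$ are continuously distributed.

**Example 2.** Let $(Y_i,X_i)$ be simulation draws and take $Z=1$ in Example 1. The constraint then sets a frequency-simulated choice probability equal to $\tau$. Here $N$ can be much larger than $n$.

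### 2.1 Assumptions

Throughout, $c$ and $C$ denote positive constants that may change from line to line. All suprema and events are taken to be measurable. The first two assumptions are conventional.

**Assumption 1.** *(a) $\Theta\subset\mathbb R^K$ is compact, with $\theta_0$ in its interior. (b) $\pi_0$ is bounded, and it is continuous and positive at $\theta_0$. (c) $g(\theta_0)=0$, $g$ is continuously differentiable near $\theta_0$, and $G_0=\partial g(\theta_0)'/\partial\theta$ has rank $J<K$. (d) $n\le N\le n^C$.*

Write $h=\sqrt n(\theta-\theta_0)$ and $\ell_n(\theta)=n\hat Q_n(\theta)-n\hat Q_n(\theta_0)$.

**Assumption 2.** *(a) $\sup_\Theta|\hat Q_n-Q|=o_P(1)$ for a continuous $Q$ that is uniquely maximized at $\theta_0$. (b) There are a positive definite $H_0$ and $\Delta_n=O_P(1)$ such that, for every $\delta_n\to0$,*
$$
\sup_{\|\theta-\theta_0\|\le\delta_n}\frac{|\ell_n(\theta)-\Delta_n'h+\frac12h'H_0h|}{1+\|h\|^2}=o_P(1).
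$$

The third assumption says that each summand is a step function that rarely jumps inside a small ball.

**Assumption 3.** *The function $\psi$ is bounded, and $\psi(W,\cdot)$ takes at most $M_0<\infty$ values. For every ball of radius $r$, the probability that $\psi(W,\cdot)$ is not constant on it is at most $Cr$.*

The last assumption describes the values of $\psi$ and its jumps. Write $J=J_0+J_1$, where either term may be zero. Let
$$
\mathbb G=\mathbb Z^{J_0}\times\mathbb R^{J_1},\qquad \mathbb G^*=[-\pi,\pi]^{J_0}\times\mathbb R^{J_1},\qquad |t|_*=\min(\|t\|,1).
$$

**Assumption 4.** *(a) $\psi$ takes values in $c_0+\mathbb G$ for a fixed vector $c_0$, and $Nc_0\in\mathbb G$. (b) For $\theta,\tilde\theta$ near $\theta_0$ and $t\in\mathbb G^*$,*
$$
\big|Ee^{it'\psi(W,\theta)}\big|\le1-c|t|_*^2,\qquad
\big|Ee^{it'(\psi(W,\tilde\theta)-\psi(W,\theta))}\big|\le1-c\|\tilde\theta-\theta\|\,|t|_*^2 .
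$$

Part (a) allows the lattice coordinates of $T$ to equal zero. Part (b) is a pair of Cramér conditions.

Assumptions 3 and 4 hold in Examples 1 and 2, with $J_0=1$ and $J_1=\dim Z_c$, under the following conditions, as Appendix B verifies:

- $X$ and $Z$ are bounded, $EXX'$ is nonsingular, and $N\tau$ is an integer.
- $Z_c$, if present, has a Lebesgue density.
- The density of $Y-X'\theta_0$ given $(X,Z)$ is uniformly bounded, and uniformly bounded away from zero near the origin.

### 2.2 Large-Sample Theory

Let $R$ be a $K\times d$ matrix with $R'R=I$ and $R'G_0=0$. Define $\xi_n=\sqrt n\,g_n(\theta_0)$ and
$$
V=R(R'H_0R)^{-1}R',\qquad \bar h_n=V\Delta_n-(I-VH_0)G_0(G_0'G_0)^{-1}\xi_n .
$$
The vector $\bar h_n$ is the influence function in Theorem 8 of GHLL. Let $\rho_n=\lambda_n/\lambda_n^*$, with $\rho_n=0$ if $J_1=0$.

**Theorem 1.** *Let Assumptions 1–4 hold and $\lambda_n\to\infty$. The bounded Lipschitz distance between the quasi-posterior law of $h$ and $N(\bar h_n,V)$ is $o_P(1)$ if and only if $\rho_n\to0$. In that case the quasi-posterior mean of $h$ is $\bar h_n+o_P(1)$.*

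The threshold has a simple heuristic explanation. The function $T$ is constant on cells of diameter about $1/N$. Within distance $n^{-1/2}$ of $\theta_0$, about $(N/\sqrt n)^d$ cells have $T=O(1)$. Their $J_1$ non-lattice coordinates are spread over a bounded set, so the smallest value of $\|T\|$ is about $(N/\sqrt n)^{-d/J_1}$. On the scale of $T$, the kernel has width $N/(\lambda_n\sqrt n)$. The two quantities agree when $\lambda_n=\lambda_n^*$.

To prove the theorem, we treat the kernel factor as a random measure in $\theta$. A two-point local limit theorem shows that this measure is asymptotically uniform along the constraint surface. Its variance has one extra term, from pairs of points separated by few jumps, and this term vanishes below the threshold.

Now let $\phi$ be a continuously differentiable scalar function, with $\phi_0=\phi(\theta_0)$ and $\Lambda=\partial\phi(\theta_0)/\partial\theta$. Let $\phi_\alpha^*$ be its quasi-posterior $\alpha$-quantile, $0<\alpha<1$.

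**Corollary 1.** *Let Assumptions 1–4 hold, $\lambda_n\to\infty$, $\rho_n\to0$ and $\Lambda'R\ne0$. Then*
$$
\sqrt n(\phi_\alpha^*-\phi_0)=\Lambda'\bar h_n+\Phi^{-1}(\alpha)\sqrt{\Lambda'V\Lambda}+o_P(1).
$$
*If also $N/n\to\infty$, $\Delta_n\rightsquigarrow N(0,\Omega)$ and $R'\Omega R=R'H_0R$, then $P(\phi^*_{\alpha/2}\le\phi_0\le\phi^*_{1-\alpha/2})\to1-\alpha$.*

**Remark 1.** The threshold always exceeds $\sqrt n$, so the range of penalties that GHLL allow for known constraints is safe. For a given penalty, $\rho_n\to0$ is a lower bound on the number of simulation draws: $N\gg\sqrt n\,\lambda_n^{J_1/(J_1+d)}$.

**Remark 2.** Theorem 1 concerns weak convergence on the $\sqrt n$ scale. It does not assert the finer, kernel-shaped limit across the constraint surface that GHLL obtain for smooth constraints.

We turn to the extremum estimator. For $J_1\ge1$, the critical tolerance is $\epsilon_n^*=1/(\sqrt n\lambda_n^*)$. When $N=n$, this equals $n^{-1-d/(2J_1)}$.

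**Theorem 2.** *Let Assumptions 1–4 hold and $0\le\epsilon_n=o(n^{-1/2})$. In each of the following cases, the constraint set is nonempty with probability approaching one.*

*(a) If $J_1=0$ or $\epsilon_n/\epsilon_n^*\to\infty$, then $\sqrt n(\bar\theta_S-\theta_0)=\bar h_n+o_P(1)$.*

*(b) Suppose $J_1\ge1$, $\epsilon_n>0$, and $s_n=(\epsilon_n^*/\epsilon_n)^{J_1/d}$ satisfies $s_n\to\infty$ and $s_n=o(\sqrt n)$. Then $\sqrt n\|\bar\theta_S-\theta_0\|/s_n$ is bounded, and bounded away from zero, in probability.*

Theorem 8 of GHLL states the expansion in (a) with no lower bound on $\epsilon_n$. Part (b) shows that one is needed, and that the existence of $\bar\theta_S$ is not enough. Part (a) supplies the bound, which is sharp in order.

## 3 Penalties Above the Threshold

When $\rho_n\to\infty$, moving away from $\theta_0$ lowers the objective but gives access to more cells, and hence to smaller values of $\|T\|$. The two effects balance when $\|h\|$ is of order
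$$
r_n=\rho_n^{\,pJ_1/(2J_1+pd)} .
$$

**Theorem 3.** *Let Assumptions 1–4 hold, $J_1\ge1$ and $\rho_n\to\infty$.*

*(a) For every $t_n=o(\min(r_n,\sqrt n))$, $\Pi_n(\|h\|\le t_n)=o_P(1)$. In particular, the quasi-posterior is inconsistent if $r_n/\sqrt n$ is bounded away from zero.*

*(b) If $r_n=o(\sqrt n)$, there are random vectors $v_n^*=O_P(1)$ in $\mathbb R^d$ such that*
$$
\Pi_n\big(\|h/r_n-Rv_n^*\|>\gamma\big)=o_P(1)\quad\text{for every }\gamma>0 .
$$
*Whenever $\Lambda'R\neq0$, $|\Lambda'Rv_n^*|$ is bounded away from zero in probability.*

*(c) If $r_n=o(\sqrt n)$ and $\Lambda'R\ne0$, then $P(\phi^*_{\alpha/2}\le\phi_0\le\phi^*_{1-\alpha/2})\to0$.*

To prove the result, we show that only $O_P(1)$ cells compete for the quasi-posterior mass. Their log weights are of order $r_n^2$, and distant cells are unlikely to be nearly tied. One location therefore receives almost all the mass. The credible interval is then short relative to its distance from the truth.

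**Example 3.** In Example 1, let $K=3$, $p=2$, and let $Z_c$ be a scalar. Then $d=J_1=1$ and $\lambda_n^*=n$.

| Penalty | Quasi-posterior |
|---|---|
| $1\ll\lambda_n\ll n$ | approximately normal, error of order $n^{-1/2}$ |
| $n\ll\lambda_n\ll n^2$ | collapses, error of order $\sqrt{\lambda_n}/n$ |
| $\lambda_n\gtrsim n^2$ | inconsistent |

The extremum estimator has the usual expansion for $n^{-3/2}\ll\epsilon_n\ll n^{-1/2}$. With $\epsilon_n=n^{-7/4}$ it still exists, but its error is of order $n^{-1/4}$. If only the intercept moment is enforced, every $\lambda_n\to\infty$ gives the normal limit, and so does $\epsilon_n=0$.

## 4 Identification Through the Constraints

GHLL allow $\theta_0$ to be identified only on the constraint surface. Suppose that $Q\le Q(\theta_0)$, that $\theta_0$ is the only maximizer of $Q$ with $g(\theta)=0$, and that $H_0$ is positive semidefinite with $R'H_0R$ nonsingular. Keep the rest of the assumptions. Then Theorem 2 still holds, and so do Theorems 1 and 3 and Corollary 1 for $p=2$.

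To see this, replace $\hat Q_n$ by $\hat Q_n-\|g_n\|^2$ and $\lambda_n^2$ by $\lambda_n^2-1$. The quasi-posterior is unchanged, and the objective changes by $o(n^{-1})$ on the constraint set. By (3) below, $\sqrt n\,g_n=\xi_n+G_0'h+o_P(1+\|h\|)$ on shrinking neighborhoods. The new objective therefore satisfies Assumption 2 with $H_0+2G_0G_0'$ and $\Delta_n-2G_0\xi_n$. Since $R'G_0=0$, neither $V$ nor $\bar h_n$ changes.

## 5 Conclusion

Under our assumptions, lattice-valued constraints can be enforced with an arbitrarily large penalty. Other step-function constraints can be enforced far more tightly than the size of one jump, but only up to (1). Beyond it, a larger penalty yields intervals that look precise and miss the truth.

We show that the normal limit fails when $\lambda_n\asymp\lambda_n^*$, but we do not identify the limit there. We also do not treat adaptive weights or the $\ell_\infty$ quasi-posterior. Our results concern the quasi-posterior itself, and a Markov chain may mix slowly well below the threshold.

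## A Commonly used symbols

| Symbol | Meaning |
|---|---|
| $(a,w)=(g(\theta),R'(\theta-\theta_0))$ | local coordinates on a neighborhood $\mathcal N$ of $\theta_0$ |
| $\delta$, $v=w/\delta$ | size of a window along the constraint surface, and position in it |
| $\sigma=N/(\lambda_n\sqrt n)$ | kernel width, so that the kernel factor is $\kappa_p(T/\sigma)$ |
| $\int_{\mathbb G}$ | integral against counting times Lebesgue measure |
| $C_\sigma=\int_{\mathbb G}\kappa_p(s/\sigma)\,ds$ | normalizing constant, of order $\max(1,\sigma)^{J_0}\sigma^{J_1}$ |
| $\varphi_\Sigma$ | density of $N(0,\Sigma)$ |
| $\mathcal I(S)=N^K\int_S\pi_0e^{\ell_n}\kappa_p(T/\sigma)\,d\theta$ | unnormalized quasi-posterior mass of $S$ |

## B Proofs

**Preliminaries.** Choose $\mathcal N$ to be a small open cube in the coordinates $(a,w)$. By the inverse function theorem these coordinates are bi-Lipschitz, with a continuous nonzero Jacobian, and
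$$
\theta-\theta_0=G_0(G_0'G_0)^{-1}a+Rw+o(\|a\|+\|w\|).\tag{2}
$$

By Assumption 3, a cover of $\Theta$ by $O(r^{-K})$ balls of radius $r$ gives brackets of $L_2$ size $O(\sqrt r)$ for the coordinates of $\psi$. A class with a finite $L_2$ bracketing integral is Donsker (van der Vaart, 1998, Theorem 19.5). Hence $\nu_n=\sqrt N(g_n-g)$ satisfies, for every $\delta_n\to0$,
$$
\sup_\Theta\|\nu_n\|=O_P(1),\qquad \sup_{\|\theta-\theta_0\|\le\delta_n}\|\nu_n(\theta)-\nu_n(\theta_0)\|=o_P(1).\tag{3}
$$

Apply Assumption 2(b) on a small fixed ball and Assumption 2(a) outside it. For every $\varepsilon>0$ this gives $c,C$ such that, with probability at least $1-\varepsilon$ for large $n$,
$$
\ell_n(\theta)\le C-c\|h\|^2\quad\text{for all }\theta\in\Theta.\tag{4}
$$
Since $\varepsilon$ is arbitrary, we work on this event when proving the theorems. Note also that $\|h\|\ge\sqrt n\|w\|$.

For $N^{-2K}\le\eta\le1$, define the tent density on $\mathbb G$,
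$$
b(s)=b_\eta(s)=1(s_1=\dots=s_{J_0}=0)\prod_{j>J_0}\eta^{-1}(1-|s_j|/\eta)_+ ,
$$
and set it to zero off $\mathbb G$. If $J_1=0$, take $\eta=1$. Its Fourier transform satisfies $0\le\hat b\le1$ and $(2\pi)^{-J}\int_{\mathbb G^*}\hat b=\eta^{-J_1}$.

Let $T_k$ denote a sum of $k$ of the terms of $T$. For $\theta,\tilde\theta\in\mathcal N$, put $m=1+N\|\tilde\theta-\theta\|$ and $\Sigma=\operatorname{Var}\psi(W,\theta_0)$.

**Lemma B.1.** *For large $n$, $N/2\le k\le N$ and all $y,\tilde y\in\mathbb R^J$:*

*(a) $E\,b(T_k(\theta)-y)\le CN^{-J/2}e^{-c\|y-ka\|/\sqrt N}$.*

*(b) The expectation $P=E[b(T_k(\theta)-y)\,b(T_k(\tilde\theta)-\tilde y)]$ satisfies*
$$
P\le CN^{-J/2}\big(m^{-J/2}+\eta^{-J_1}e^{-cm}\big)\exp\Big(-\frac{c\|y-ka\|}{\sqrt N}-\frac{c\|\tilde y-y-k(\tilde a-a)\|}{\sqrt m}\Big).
$$

*(c) Let $k=N$, $y=\tilde y\in\mathbb G$ and $\theta,\tilde\theta\to\theta_0$. Put $x=(Na-y)/\sqrt N$. Then $N^{J/2}Eb(T(\theta)-y)=\varphi_\Sigma(x)+o(1)$. If $m\ge N^{1/4}$, then also*
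$$
(Nm)^{J/2}P=\varphi_\Sigma(x)\,\varphi_\Gamma\big(N(\tilde a-a)/\sqrt m\big)+o(1),
$$
*where $\Gamma=(N/m)\operatorname{Var}(\psi(W,\tilde\theta)-\psi(W,\theta))$ has eigenvalues in $[c,C]$.*

*Proof.* Write $\psi=\psi(W,\theta)$, $D=\psi(W,\tilde\theta)-\psi$, $q=\|\tilde\theta-\theta\|$ and $\chi(t,u)=Ee^{it'\psi+iu'D}$. Since $P(D\ne0)\le Cq$,
$$
|\chi(t,u)-\chi(t,0)\chi(0,u)|=\big|E[(e^{it'\psi}-\chi(t,0))(e^{iu'D}-1)]\big|\le Cq|t|_*|u|_*\le C\sqrt q\,(|t|_*^2+q|u|_*^2).
$$
By Assumption 4(b), after shrinking $\mathcal N$, $|\chi(t,u)|\le1-c(|t|_*^2+q|u|_*^2)$. Thus for any $k$ between $N/5$ and $N$,
$$
|\chi(t,u)|^k\le C\exp(-cN|t|_*^2-cm|u|_*^2).\tag{5}
$$

We have $P=0$ unless $y,\tilde y\in kc_0+\mathbb G$. In that case Fourier inversion, with periodicity in the lattice coordinates, gives
$$
P=(2\pi)^{-2J}\int_{\mathbb G^*}\!\int_{\mathbb G^*}\hat b(t-u)\,\hat b(u)\,\chi(t,u)^k\,e^{-it'y-iu'(\tilde y-y)}\,dt\,du .\tag{6}
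$$
The region $\|t\|>1$ contributes at most $C\eta^{-2J_1}e^{-cN}\le(Nm)^{-J/2}$. On $\|t\|\le1$, use $\hat b(t-u)\le1$ and split at $\|u\|=1$. This gives (b) without its exponential factor, for any $k\ge N/5$.

To obtain that factor, split the sum into two halves. The product of the tents vanishes unless $\|T_k(\theta)-y\|\le\sqrt J$. In that case one half deviates from its mean by at least $(\|y-ka\|-\sqrt J)/2$. Condition on this half and apply the bound just proved to the other. Hoeffding's inequality then supplies the factor $Ce^{-c\|y-ka\|/\sqrt N}$.

Repeat the argument for the sum of the $D_i$, which has bounded terms and variance at most $Cm$. Bernstein's inequality bounds a deviation of size $z\sqrt m$ by $Ce^{-cz^2/(1+z)}\le Ce^{-cz}$. The geometric mean of the two resulting bounds is (b). Part (a) is the same argument with one factor.

For (c), Assumption 4(b) at small $t$ gives the lower bounds on $\Sigma$ and $\Gamma$, and Assumption 3 gives the upper bound. The region where $\|t\|>1$ or $\|u\|>1$ contributes at most $C\eta^{-2J_1}e^{-cm}=o((Nm)^{-J/2})$ to (6). On the rest, rescale $t$ by $\sqrt N$ and $u$ by $\sqrt m$. The centered sums, scaled by $\sqrt N$ and $\sqrt m$, have summands of order $m^{-1/2}$ and cross-covariance $O(\sqrt q)\to0$. The Lindeberg theorem and dominated convergence, using (5), give the second claim. The first follows in the same way. ∎

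From now on $n^{-1/2}\le\delta\to0$, so that $N\delta\ge\sqrt N$. For $A\subset\mathbb R^d$ and $f\ge0$ on $\mathbb G$, define
$$
L(A,f)=N^J\delta^{-d}\int_{\mathcal N}1(v\in A)\,f(T(\theta))\,da\,dw .
$$

**Lemma B.2.** *(a) $EL(A,b(\cdot-y))\le C|A|$ for all $y$. If $\sigma\ge N^{-2K}$ or $J_1=0$, then $EL(A,\kappa_p(\cdot/\sigma))\le C|A|C_\sigma$.*

*(b) For fixed bounded $A$ and any sequence $y\in\mathbb G$ with $y=o(N)$,*
$$
E\big(L(A,b(\cdot-y))-|A|\big)^2\le C|A|\,\eta^{-J_1}(N\delta)^{-d}+o(1).
$$

*Proof.* The first bound in (a) is the integral of Lemma B.1(a) over $a$. For the second, any $f\ge0$ satisfies
$$
f(s)\le\int_{\mathbb G}f^\eta(y)\,b(s-y)\,dy,\qquad f^\eta(y)=\sup\{f(s):b(s-y)>0\}.\tag{7}
$$
For $f=\kappa_p(\cdot/\sigma)$ and $\eta=\min(\sigma,1)$, we have $\int f^\eta\le CC_\sigma$.

For (b), substitute $a=y/N+x/\sqrt N$. Lemma B.1(a), (c) and dominated convergence give $EL\to|A|$. It remains to bound
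$$
EL^2=N^{2J}\delta^{-2d}\iint_{v,\tilde v\in A}P\;da\,dw\,d\tilde a\,d\tilde w .
$$
Write the bound of Lemma B.1(b) as $P_1+P_2$, where $P_2$ is the term containing $\eta^{-J_1}$. Then $P\le\min(P,P_1)+P_2$. Since $\int e^{-cm}d\tilde a\,d\tilde w\le CN^{-K}$, the contribution of $P_2$ is at most
$$
CN^{2J}\delta^{-2d}\cdot N^{-J}\delta^d|A|\cdot\eta^{-J_1}N^{-K}=C|A|\eta^{-J_1}(N\delta)^{-d}.
$$

For the other term, put $m_0=1+N\delta\|\tilde v-v\|$ and $\tilde a=a+z\sqrt{m_0}/N$. The contribution becomes
$$
\int(Nm_0)^{J/2}\min(P,P_1)\,dx\,dz\,dv\,d\tilde v .
$$
Because $cm_0\le m\le Cm_0(1+\|z\|)$, the integrand is at most $Ce^{-c\|x\|-c\sqrt{\|z\|}}$.

Fix $x$, $z$ and $v\ne\tilde v$. Then $m\ge N^{1/4}$ eventually, and Lemma B.1(c) gives
$$
(Nm_0)^{J/2}P=\varphi_\Sigma(x)\varphi_{\Gamma_z}(z)+o(1),\qquad \Gamma_z=(N/m_0)\operatorname{Var}D .
$$
Let $\Gamma_0$ be the same matrix at $z=0$, taken to be the identity if the points lie outside $\mathcal N$. Moving $\tilde\theta$ by $O(\sqrt{m_0}/N)$ changes $D$ with probability of that order. Hence $\Gamma_z-\Gamma_0=O(m_0^{-1/2})\to0$.

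The positive part of the difference between the integrand and $\varphi_\Sigma(x)\varphi_{\Gamma_0}(z)$ therefore tends to zero pointwise, and it is dominated. Since $\Gamma_0$ does not depend on $z$, the function $\varphi_\Sigma(x)\varphi_{\Gamma_0}(z)$ integrates to exactly $|A|^2$. So this contribution is at most $|A|^2+o(1)$. ∎

For the next lemma, let $J_1\ge1$ and $\eta=(N\delta)^{-d/J_1}$, so that $N^J\delta^{-d}\eta^{-J_1}=N^K$. Partition $\mathcal N$ into *cubes* $B$ by a grid of side $1/N$ in $(a,w)$. Fix a point $\theta_B$ in each, with coordinates $a_B$ and $v_B$.

A *cell* is a maximal subset of a cube on which every $\psi(W_i,\cdot)$ is constant. Fix $M\ge1$ and a bounded $A\subset\mathbb R^d$ with null boundary. Call a cell *admissible* if it contains a point with $v\in A$ and has $\|T\|_p\le M\eta$.

**Lemma B.3.** *(a) For every $\varepsilon>0$ there is $M_1$ such that, with probability at least $1-\varepsilon$ for large $n$, the set $\{\|\theta-\theta_0\|\le M_1\delta,\ \|T(\theta)\|_1\le\eta\}$ has volume at least $N^{-K}$.*

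*(b) The expected number of admissible cells is at most $C|A|M^{J_1}+o(1)$.*

*(c) Give each cell of positive volume the score $\|T/\eta\|_p^p+e$, where $e$ is a nonrandom function of $n$, the cube and the cell's volume. Fix $\gamma_1>0$ and $0<\gamma<1$. The expected number of pairs of such admissible cells with $\|v_B-v_{\tilde B}\|\ge\gamma_1$ and scores within $\gamma$ is at most $C_{A,M}\gamma^{1/p}+o(1)$.*

*Proof.* (a) Apply Lemma B.2(b) with $y=0$, tent width $\eta/J$ and $A=[0,M_2]^d$. By Chebyshev's inequality, $L\ge M_2^d/2$ with probability at least $1-CM_2^{-d}-o(1)$. Also
$$
L\le CN^K\operatorname{vol}\{v\in A,\ \|T\|_1\le\eta\}.
$$
On this set, (3) gives $a=O_P(N^{-1/2})=O_P(\delta)$. Take $M_2$ large, and then $M_1$ large.

(b) Fix a cube $B$, and let $\mathcal K$ be the set of indices $i$ for which $\psi(W_i,\cdot)$ is not constant on $B$. Suppose $\mathcal K$ equals a given set $\mathcal K_0$ of size $k$. Then $B$ has at most $M_0^k$ cells, and they are determined by $(W_i)_{i\in\mathcal K_0}$. On each cell,
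$$
T=T_{N-k}(\theta_B)+s ,
$$
where $T_{N-k}$ sums over the other indices, and $s$ is determined by $(W_i)_{i\in\mathcal K_0}$ and has $\|s\|\le Ck$.

Keep the requirement that the indices in $\mathcal K_0$ are nonconstant, and drop the requirement that the others are constant. This bounds the expected number of cells of $B$ with $\|T\|_p\le M\eta$ by
$$
\sum_k\binom Nk\Big(\frac CN\Big)^kM_0^k\,\sup_s P\big(\|T_{N-k}(\theta_B)+s\|_p\le M\eta\big),\tag{8}
$$
where $s$ ranges over the possible values. The terms with $k>N/2$ are $o(1)$ even after summing over all cubes.

For large $n$ we have $M\eta<1$, which forces the lattice coordinates of $T$ to vanish. For $k\le N/2$, (7) and Lemma B.1(a) then bound the probability in (8) by
$$
Ce^{Ck}(M\eta)^{J_1}N^{-J/2}e^{-c\sqrt N\|a_B\|}.
$$
The sum over $k$ converges. The sum of $N^{-J/2}e^{-c\sqrt N\|a_B\|}$ over the $a$-grid is bounded. The number of squares of the $w$-grid that meet $\delta A$ is $(|A|+o(1))(N\delta)^d$. Since $\eta^{J_1}(N\delta)^d=1$, (b) follows.

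(c) Repeat the argument for two cubes, with $\mathcal K$ the set of indices that are nonconstant on either one. There are at most $M_0^{2k}$ pairs of cells. Their volumes, and hence the difference $e_0$ of their offsets, are determined by $(W_i)_{i\in\mathcal K_0}$.

The non-lattice parts of the two values of $T/\eta$ must lie in
$$
\big\{(x,\tilde x):\ \|x\|_p,\|\tilde x\|_p\le M,\ \ \big|\|x\|_p^p-\|\tilde x\|_p^p-e_0\big|\le\gamma\big\}.
$$
The $\gamma$-neighborhood of this set has volume at most $C_M\gamma^{1/p}$, uniformly in $e_0$. Indeed, $\|\cdot\|_p^p$ is Lipschitz on bounded sets, and with the other coordinates fixed, $|x_1|^p$ is confined to an interval of length $C_M\gamma$.

Apply (7) in both arguments, and Lemma B.1(b) with width $\gamma\eta$. Here $m\ge c\gamma_1\sqrt N$, so the term containing $e^{-cm}$ is negligible. The probability that replaces the one in (8) is at most
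$$
C_Me^{Ck}\gamma^{1/p}\eta^{2J_1}\cdot N^{-J/2}e^{-c\sqrt N\|a_B\|}\cdot m^{-J/2}e^{-cN\|a_{\tilde B}-a_B\|/\sqrt m}.
$$
The last factor has a bounded sum over $a_{\tilde B}$. As in Lemma B.2, it is dominated by a Riemann sum of $Ce^{-c\sqrt{\|z\|}}$ with mesh at most one. The middle factor has a bounded sum over $a_B$. Finally, there are $O((N\delta)^{2d})=O(\eta^{-2J_1})$ relevant pairs of squares of the $w$-grid. ∎

We will also use the elementary bound
$$
\kappa_p(s/\sigma)\le e^{-t^p/2}\,\kappa_p(s/2\sigma)\quad\text{when }\|s\|_p\ge t\sigma,\qquad\text{where } C_{2\sigma}\le CC_\sigma .\tag{9}
$$

**Proof of Theorem 1.** *Sufficiency.* Take $\delta=n^{-1/2}$ and $\bar\kappa=\kappa_p(\cdot/\sigma)/C_\sigma$. If $J_1\ge1$, then $\sigma^{J_1}(N\delta)^d=\rho_n^{-J_1}\to\infty$. We can therefore choose $\eta=o(\min(\sigma,1))$ with $\eta^{J_1}(N\delta)^d\to\infty$. If $J_1=0$, take $\eta=1$.

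Let $\omega(y)=\sup\{|\bar\kappa(s)-\bar\kappa(y)|:b(s-y)>0\}$. Then $\int\omega\to0$, because $\eta/\sigma\to0$ or $J_1=0$. For bounded $A$,
$$
E\big|L(A,\bar\kappa)-|A|\big|\le\int\omega(y)\,EL(A,b(\cdot-y))\,dy+\int\bar\kappa(y)\,E\big|L(A,b(\cdot-y))-|A|\big|\,dy .
$$
The first integral vanishes by Lemma B.2(a). Split the second at $\|y\|_p=\sigma\sqrt{\lambda_n}$, which is $o(N)$. Lemma B.2(b) handles the inner part, and (9) with Lemma B.2(a) handles the outer part. Hence
$$
L(A,\bar\kappa)=|A|+o_P(1).\tag{10}
$$

Let $F(h)$ be bounded by one and 1-Lipschitz, or let it be a coordinate of $h$. Consider
$$
N^J\delta^{-d}\int_\Theta F(h)\,\pi_0(\theta)\,e^{\ell_n(\theta)}\,\bar\kappa(T(\theta))\,d\theta .\tag{11}
$$
Three regions are negligible, uniformly in $F$:

- Outside $\mathcal N$, the factor $e^{\ell_n}$ is at most $Ce^{-cn}$ by (4), and the other factors are at most polynomial in $n$.
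- On $\{\|v\|>M\}$, (4) gives $|F|e^{\ell_n}\le Ce^{-c\|v\|^2}$. By Lemma B.2(a), the resulting bound has expectation at most $C\int_{\|v\|>M}e^{-c\|v\|^2}dv$, which is small for large $M$.
- The set $\{\|v\|\le M,\ \|T\|_p>\sigma\sqrt{\lambda_n}\}$ contributes $o_P(1)$ by (4), (9) and Lemma B.2(a).

On the remaining set, $\sqrt n\,g_n(\theta)=o(1)$. The first part of (3) gives $\sqrt n\,a=O_P(1)$, and the second then gives $\sqrt n\,a=-\xi_n+o_P(1)$. By (2), uniformly on this set,
$$
h=h_0+Rv+o_P(1),\qquad h_0=-G_0(G_0'G_0)^{-1}\xi_n .\tag{12}
$$
Put $\bar v=(R'H_0R)^{-1}R'(\Delta_n-H_0h_0)$, so that $h_0+R\bar v=\bar h_n$. Assumption 2(b) gives
$$
\ell_n=c_n-\tfrac12(v-\bar v)'R'H_0R(v-\bar v)+o_P(1),\tag{13}
$$
where $c_n=O_P(1)$ does not depend on $v$.

With high probability the resulting functions of $v$ are uniformly bounded and equicontinuous on $\|v\|\le M$. Approximate them by step functions on a fixed fine grid, apply (10), and let $M\to\infty$. Uniformly in $F$, (11) equals a fixed positive constant times
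$$
e^{c_n}\int F(h_0+Rv)\,e^{-\frac12(v-\bar v)'R'H_0R(v-\bar v)}\,dv+o_P(1).
$$
Dividing by the case $F=1$ proves both claims.

*Necessity.* Suppose $\rho_n\not\to0$, so that $J_1\ge1$. Pass to a subsequence on which $\rho_n$ has a limit in $(0,\infty]$. If the limit is infinite, Theorem 3(a), whose proof does not use Theorem 1, shows that $h$ escapes every bounded set. This is incompatible with $\bar h_n=O_P(1)$.

If the limit is finite, take $\delta=n^{-1/2}$ and $\eta=(N\delta)^{-d/J_1}=\rho_n\sigma\asymp\sigma$. Lemma B.3(a) and Assumption 2(b) give $1/\mathcal I(\Theta)=O_P(1)$.

For small $\gamma>0$, let $S_\gamma=\{\theta\in\mathcal N:\|v\|\le\gamma\}$ and $M=\gamma^{-d/(2J_1)}$. By Lemma B.3(b), with probability at least $1-C\gamma^{d/2}-o(1)$, we have $\|T\|_p>M\eta$ throughout $S_\gamma$. On that event, (4) and (9) give
$$
\mathcal I(S_\gamma)\le Ce^{-cM^p}\,N^K\int_{S_\gamma}\kappa_p(T/2\sigma)\,d\theta .
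$$
By Lemma B.2(a), $N^K$ times this integral has expectation at most $C\gamma^d$.

So there is a constant $C$ such that, for each small $\gamma$ and all large $n$, $\Pi_n(S_\gamma)\le C\gamma^de^{-cM^p}$ with probability at least $2/3$. The normal approximation would give $\Pi_n(S_\gamma)\ge c\gamma^d$ with probability at least $2/3$, with $c$ independent of $\gamma$. These bounds are contradictory for small $\gamma$. ∎

**Proof of Corollary 1.** Uniformly on bounded sets of $h$, $\sqrt n(\phi(\theta)-\phi_0)=\Lambda'h+o(1)$. Since $\Lambda'V\Lambda>0$, Theorem 1 gives the quantile expansion. If $N/n\to\infty$, then $\xi_n=o_P(1)$. Hence $\Lambda'\bar h_n\rightsquigarrow N(0,\Lambda'V\Omega V\Lambda)$, and $V\Omega V=V$ under the stated equality. ∎

**Proof of Theorem 2.** Call $\theta$ feasible if $\|g_n(\theta)\|\le\epsilon_n$.

(a) Take $\delta=n^{-1/2}$ and $\eta=\min(1,N\epsilon_n/J)$, or $\eta=1$ if $J_1=0$. Then $\eta^{J_1}(N\delta)^d\to\infty$, and $b(T(\theta))>0$ implies that $\theta$ is feasible. By Lemma B.2(b), each fixed ball of values of $v$ contains a feasible point with probability approaching one.

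Feasible points in $\mathcal N$ with bounded $v$ satisfy (12) and (13), since $\sqrt n\epsilon_n\to0$. Together with (4), this gives $\sqrt n(\bar\theta_S-\theta_0)=O_P(1)$. Covering a large ball by finitely many small ones shows that some feasible point has $v=\bar v+o_P(1)$. By (13), the same holds for $\bar\theta_S$, and (12) completes the proof.

(b) Take $\delta=s_n/\sqrt n$. Then $\eta=(N\delta)^{-d/J_1}=N\epsilon_n$, so feasibility means $\|T\|\le\eta$. Lemma B.3(a) provides a feasible point at distance $O_P(\delta)$ from $\theta_0$. There $\ell_n\ge-O_P(s_n^2)$ by Assumption 2(b), so (4) gives $\|\bar\theta_S-\theta_0\|=O_P(\delta)$. By Lemma B.3(b) with $p=2$, the probability of a feasible point within $\gamma\delta$ of $\theta_0$ is at most $C\gamma^d+o(1)$. ∎

**Proof of Theorem 3.** Let $r\to\infty$ satisfy $r\le r_n$ and $r=o(\sqrt n)$. Put $\delta=r/\sqrt n$, $\eta=(N\delta)^{-d/J_1}$ and
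$$
\beta=(\eta/\sigma)^p=\rho_n^p\,r^{-pd/J_1}.
$$
Then $\beta\ge r^2$, with equality when $r=r_n$. The kernel factor equals $\exp(-\beta\|T/\eta\|_p^p)$.

By Lemma B.3(a) and Assumption 2(b), there is a constant $M_3$ such that, with probability as close to one as we wish,
$$
\mathcal I(\Theta)\ge e^{-M_3\beta}.\tag{14}
$$
On $\mathcal N$, (4) gives $\ell_n\le C-c_1r^2\|v\|^2$ for some $c_1>0$. By Lemma B.2(a),
$$
U=N^K\int_{\mathcal N}e^{-c_1\|v\|^2}\kappa_p(T/\eta)\,d\theta=O_P(1).\tag{15}
$$

(a) Choose $r$ so that also $t_n=o(r)$. The set $\{\|h\|\le t_n\}$ eventually lies in $\{\|v\|\le\gamma\}$ for every fixed $\gamma>0$. Fix $M\ge1$ with $M^p>M_3$. By Lemma B.3(b), with probability approaching one, $\|T\|_p>M\eta$ throughout this set. Its mass is then at most $Ce^{-(\beta-1)M^p}U$, which is $o_P(e^{-M_3\beta})$. Now apply (14).

For the last assertion, consistency would imply $\Pi_n(\|h\|\le t_n)=1-o_P(1)$ for some $t_n=o(\sqrt n)$.

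(b) Take $r=r_n$, so that $\beta=r^2=o(n)$. The complement of $\mathcal N$ has mass at most $CN^Ke^{-cn}$. The part of $\mathcal N$ where $c_1\|v\|^2+\|T/\eta\|_p^p>M_3+1$ has mass at most $Ce^{-(\beta-1)(M_3+1)}U$. Both are negligible by (14) and (15). So $\Pi_n$ concentrates on the admissible cells, for a suitable ball $A$ and constant $M$.

On these cells, (3) gives $a=O_P(N^{-1/2})=o_P(\delta)$. By (2), $h/r=Rv_B+o_P(1)$ uniformly. By Assumption 2(b), each admissible cell of positive volume has mass $\exp\{-\beta(\mathcal E+o_P(1))\}$, uniformly over cells, where
$$
\mathcal E=\|T/\eta\|_p^p+\tfrac12v_B'R'H_0Rv_B-\beta^{-1}\log\big(N^K\operatorname{vol}(\text{cell})\big).
$$
This is a score of the form in Lemma B.3(c).

Let $\hat v$ be the value of $v_B$ at a cell that minimizes $\mathcal E$, and fix $\gamma_1>0$. With probability at least $1-C\gamma^{1/p}-o(1)$, every admissible cell with $\|v_B-\hat v\|\ge\gamma_1$ has a score more than $\gamma$ above the minimum. By Lemma B.3(b) there are $O_P(1)$ such cells. Their total quasi-posterior probability is therefore at most $O_P(1)e^{-\beta(\gamma-o_P(1))}=o_P(1)$.

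Letting $\gamma\downarrow0$ shows that $v$ concentrates within $2\gamma_1$ of $\hat v$, for every $\gamma_1$. The displayed claim in (b) follows, with $v_n^*$ the coordinatewise quasi-posterior median of $R'h/r_n$.

Finally, apply Lemma B.3(b) to the intersection of a slightly larger ball with the slab $\{|\Lambda'Rv|\le2\gamma\}$, which has volume at most $C\gamma$. This gives $P(|\Lambda'Rv_n^*|\le\gamma)\le C\gamma+o(1)$, apart from the arbitrarily small probability that (4) or (14) fails.

(c) By (b) and differentiability of $\phi$, every fixed quantile satisfies
$$
\sqrt n(\phi_\alpha^*-\phi_0)/r_n=\Lambda'Rv_n^*+o_P(1).
$$
The right side is bounded away from zero in probability. Hence both endpoints lie on the same side of $\phi_0$ with probability approaching one. ∎

**Verification of Examples 1 and 2.** Assumption 3 follows from the bounds on $X$, $Z$ and the conditional density. Assumption 4(a) holds with $c_0=(\tau,0,\dots,0)'$.

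For Assumption 4(b), we use the following fact. Let $U=(1,U_c')'$ be bounded, where $U_c$ has a density or is absent. For every $\alpha>0$ there is $c>0$ such that
$$
E[(1-\cos t'U)1_F]\ge c|t|_*^2\quad\text{for all }t\in\mathbb G^*\text{ and all events }F\text{ with }P(F)\ge\alpha .\tag{16}
$$
If not, then along some sequence $t_j\ne0$, a limit law of $(1-\cos t_j'U)/|t_j|_*^2$ would have an atom at zero. Along a subsequence there are three possible limits:

- If $t_j\to0$, the limit is $(e'U)^2/2$ for a unit vector $e$.
- If $t_j\to t\ne0$, it is $(1-\cos t'U)/|t|_*^2$.
- If $\|t_j\|\to\infty$, it is one minus the cosine of a uniform angle, by the Riemann–Lebesgue lemma.

None of these has an atom at zero, which proves (16).

For any random vector $\zeta$ with an independent copy $\tilde\zeta$,
$$
2\big(1-|Ee^{it'\zeta}|\big)\ge1-|Ee^{it'\zeta}|^2=E[1-\cos t'(\zeta-\tilde\zeta)].
$$
First take $\zeta=\psi(W,\theta)$. Restrict to the event that the indicator is zero for $\zeta$ and one for $\tilde\zeta$, whose probability is bounded below. There $\zeta-\tilde\zeta=\tau Z+(1-\tau)\tilde Z$, and (16) gives the first Cramér condition.

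Next take $\zeta=\psi(W,\tilde\theta)-\psi(W,\theta)$ and restrict to $\tilde\zeta=0$. Given $(X,Z)$, we have $\zeta=\pm Z$ with probability at least $c\|\tilde\theta-\theta\|\,|X'e|$, where $e$ is the direction of $\tilde\theta-\theta$. The right side above is therefore at least
$$
c\|\tilde\theta-\theta\|\,E\big[|X'e|(1-\cos t'Z)\big].
$$
Since $X$ is bounded and $EXX'$ is nonsingular, $P(|X'e|\ge c)\ge c$ uniformly in $e$. A second use of (16) gives the second Cramér condition. ∎
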